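# NONPARAMETRIC BAYESIAN INVARIANCE MODELING AT THE OPTIMAL CONTRACTION RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu et al. (2025a) treat the search for invariant features as posterior inference. With $n$ observations from each of $E$ environments, they bound the posterior mass of the wrong feature sets by $O(e^{-\kappa nE\mu_{\min}})$, where $\kappa<1$ and $\mu_{\min}$ measures heterogeneity. Their posterior needs the true conditional distributions, or a model class that estimates them well. We remove this requirement. We give one prior whose posterior contracts with exponent exactly $\mu_{\min}$ for *every* finite collection of environments that has an invariant feature set. No density, moment, smoothness or Kullback–Leibler support condition is needed. Under mild conditions, the same prior attains this exponent when $n$ and $E$ grow at arbitrary relative speeds. When only $E$ grows, two observations per environment give exponential contraction, and one does not suffice. For populations of finite relative entropy we find the exact exponent at each fixed $n$, which can be far below $\mu_{\min}$. No calibrated procedure improves on the exponents, for arbitrary fixed environments or for populations of finite relative entropy.

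## 1 INTRODUCTION

A set of features is *invariant* if the conditional distribution of the outcome given those features is the same in every environment (Peters et al., 2016). Such sets are candidates for the direct causes of the outcome, and they support prediction in new environments.

Wu et al. (2025a) encode the invariant set as a latent selector $z\in\{0,1\}^p$ and study the posterior

$$p(z\mid\mathcal D)\propto p(z)\prod_{e,i}\frac{p(y_{ei}\mid x^z_{ei})}{p_e(y_{ei}\mid x^z_{ei})},\tag{1}$$

which compares pooled and per-environment conditionals. Their main theorem gives exponential contraction when the invariant selector is unique and the log ratios have finite variance.

We call (1) the *oracle posterior*, because it uses the true conditionals. Its plug-in version needs further assumptions. For growing $n$, the model class must contain the invariant conditional and separate the other selectors, and the fitted likelihoods must converge. For fixed $n$, their Assumption 10 requires that estimation bias leave the best selector unchanged. The extended version of their paper (Wu et al., 2025b) also assumes estimation consistency and finite variance. Wu et al. (2025a) name estimation bias as a limitation and leave a fully Bayesian treatment open.

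In this work we give such a treatment. We place a prior on all the unknown distributions and determine how the marginal posterior of $z$ behaves. The usual analysis compares each marginal likelihood with the true likelihood. It is unavailable here, since the truth may be singular with respect to every distribution in the model. We instead compare selectors with each other, one histogram resolution at a time, so that the divergent parts of their likelihoods cancel. Appendix A discusses related works.

Our contributions are as follows:

1. For fixed environments, a posterior computed from the data alone attains the oracle exponent, with no regularity assumption.
2. The same prior attains this exponent for random environments, with no restriction on the relative growth of $n$ and $E$.
3. For fixed $n$, we remove the bias assumption, show that $n=2$ is the threshold for consistency, and find the exact exponent.
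4. We prove matching bounds for all calibrated procedures.

## 2 METHOD

### 2.1 DATA FROM MULTIPLE ENVIRONMENTS

Write $w=(x,y)$, with a fixed number $p\ge1$ of features. After a fixed increasing transformation of each coordinate, we may assume $w\in[0,1)^{p+1}$. We identify an environment $e$ with its Borel law $P_e$. A *population* $P$ is a probability distribution over environments.

The data $\mathcal D$ consist of $n$ independent draws from each of $E$ environments, and $N=nE$. A block of $n$ draws from one random environment has law $P^{(n)}=\mathbb E_e[P_e^{\otimes n}]$.

A selector $z$ is *invariant* if some kernel $g$ satisfies $P_e(dx^z,dy)=P_e(dx^z)\,g(dy\mid x^z)$ for almost every $e$. The heterogeneity measure of Wu et al. is a conditional mutual information:

$$\mu(z)=\mathbb E\,\mathrm{KL}\big(P_e(dy\mid x^z)\,\|\,P^{(1)}(dy\mid x^z)\big)=I(y;e\mid x^z).$$

It vanishes exactly when $z$ is invariant. Throughout, selectors range over the support of a prior $p(z)$. Let $\mathcal Z^*$ be the set of invariant ones, and let $\mu_{\min}=\min_{z\notin\mathcal Z^*}\mu(z)$.

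We consider three regimes.

- **(F) Fixed environments.** The laws $P_1,\dots,P_E$ are fixed and arbitrary, the population is uniform on them, and $n\to\infty$.
- **(G) Growing environments.** The environments are drawn independently from $P$, and $n,E\to\infty$ at any relative speed. The feature laws $P_e(dx)$ have densities with respect to some common $\sigma$-finite measure, as they do in the setting of Wu et al.
- **(S) Small environments.** The environments are drawn independently from $P$, $n$ is fixed, and $E\to\infty$. No densities are required.

Call $z$ *regular* if $I(y;x^z)<\infty$ or $I(e;x^z)<\infty$.

**Assumption 1** (Invariance)**.** *Some selector $z^*$ with $p(z^*)>0$ is invariant and regular.*

In regime (F) every selector is regular, since $I(e;x^z)\le\log E$. In the other regimes, $z^*$ is regular if, for example, $y$ takes finitely many values, or $y$ has a bounded density given $x^{z^*}$ and a finite mean. We do not assume that $z^*$ is unique.

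### 2.2 A NONPARAMETRIC BAYESIAN MODEL FOR INVARIANT FEATURES

At *resolution* $k\ge1$, divide each axis into $2^k$ equal intervals. This gives $K_k=2^{k(p+1)}$ cells. Write a cell as $c=(c^z,c^y,c^{-z})$, and consider cell probabilities

$$q_{g,\theta}(c)=a(c^z)\,g(c^y\mid c^z)\,b(c^{-z}\mid c^z,c^y),\qquad\theta=(a,b).$$

Here $a,g,b$ are tables whose rows are probability vectors. A *uniform* table has independent rows, each uniform on its simplex.

Set $M_k=K_k^{4K_k}$. Let $(\pi_k)$ be any positive probabilities satisfying

$$\pi_k\le\exp(-M_k^4)\quad\text{for all large }k.\tag{2}$$

For regime (F) alone, the weaker condition $\pi_k\le\exp(-K_k^4)$ suffices.

**The model.**

- Draw a selector $z\sim p(z)$ and, independently, a resolution $k\sim\pi$.
- Draw a uniform outcome table $g$, shared by all environments.
- Draw $G$ from a Dirichlet process with concentration 1, whose base measure is the uniform law of $\theta$.
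- For each environment $e$, draw $\theta_e\sim G$. For each of its observations, draw a cell from $q_{g,\theta_e}$ and then a uniform point in that cell.

**The posterior.** Let $m_k(z)$ be the probability of the observed cells given $(z,k)$. Bayes' rule gives

$$\Pi(z\mid\mathcal D)\propto p(z)\,m(z),\qquad m(z)=\sum_{k\ge1}\pi_kK_k^N\,m_k(z).\tag{3}$$

The sum is positive and finite for every dataset. The prior does not depend on $n$, $E$, the regime or the true population.

## 3 THEORY

We establish consistency, then the contraction rates, and then their optimality. The proofs are in Appendices B and C.

**Theorem 1** (Posterior consistency)**.** *Under Assumption 1, $\Pi(\mathcal Z^*\mid\mathcal D)\xrightarrow{P}1$ in regimes (F) and (G), and in regime (S) for every $n\ge2$. In regime (S) with $n=1$, no procedure is consistent for all populations, even among those with binary variables and a unique invariant selector.*

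**Theorem 2** (Posterior contraction rate)**.** *Suppose Assumption 1 holds in regime (F) or (G).*

1. *For every $z$ and every $t<\mu(z)$, we have $\mathbb P\big(\Pi(z\mid\mathcal D)>e^{-Nt}\big)\to0$.*
2. *For every regular $z$,*
$$-\frac1N\log\Pi(z\mid\mathcal D)\xrightarrow{P}\mu(z).\tag{4}$$
3. *In regime (F), (4) holds almost surely for every $z$. For each $\epsilon>0$ and all large $n$, its two sides differ by more than $\epsilon$ with probability at most $e^{-cN}$, where $c>0$ depends only on $\epsilon$ and $E$.*

Suppose $z^*$ is unique and is not the only selector. Part 1 gives the bound of Wu et al. for every $\kappa<1$. In regime (F), part 3 sharpens it to

$$\mathrm{TV}\big(\Pi(\cdot\mid\mathcal D),\delta_{z^*}\big)=\exp\{-nE(\mu_{\min}+o(1))\}\quad\text{almost surely},$$

for arbitrary laws $P_1,\dots,P_E$.

**Small environments.** When $n$ is fixed, no individual $P_e$ can be learned. The data reveal only $P^{(n)}$, and the exponent changes. Let $w,w_1,w_2,\dots$ be independent draws from one random environment. Define

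$$\nu_n(z)=\frac1n\sum_{j=0}^{n-1}I(y;w_1,\dots,w_j\mid x^z),\qquad \mu_n(z)=\frac1n\inf_Q\mathrm{KL}\big(P^{(n)}\|Q^{(n)}\big),\tag{5}$$

where the infimum is over all populations $Q$ in which $z$ is invariant.

**Proposition 1.** *For every population and every $z$:*

1. *$\nu_n(z)\le\mu_n(z)\le\mu(z)\le\nu_n(z)+I(e;w_1,\dots,w_n)/n$.*
2. *$\nu_n(z)\uparrow\mu(z)$ as $n\to\infty$.*
3. *For $n\ge2$, $\nu_n(z)=0$ if and only if $z$ is invariant.*

The exact exponent uses one more condition.

**Assumption 2** (Finite relative entropy)**.** *Some product $\lambda$ of $p+1$ one-dimensional probability measures satisfies $\mathbb E_e\mathrm{KL}(P_e\|\lambda)<\infty$.*

The measure $\lambda$ need not be known, and it may have discrete and continuous factors. The assumption bounds both $I(e;x^z)$ and $I(y;x^z)$, so it makes every selector regular.

**Theorem 3** (Contraction rate with small environments)**.** *Suppose Assumption 1 holds in regime (S). For every $z$ and every $t<\nu_n(z)$, we have $\mathbb P(\Pi(z\mid\mathcal D)>e^{-Nt})\to0$. If Assumption 2 also holds, then for every $z$,*

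$$-\frac1N\log\Pi(z\mid\mathcal D)\xrightarrow{P}\mu_n(z).$$

**Optimality.** Squaring a posterior and renormalizing doubles its exponent. A meaningful comparison must therefore exclude overconfident procedures.

Let a *rule* $\rho$ map each dataset to a distribution on selectors. For a population $Q$ in which $z$ is invariant, consider the requirement

$$\mathbb P_Q\big(\rho(z\mid\mathcal D)\le e^{-Nt}\big)\le e^{-Nt+o(N)}\quad\text{for every }t>0.\tag{6}$$

The $o(N)$ term may depend on $Q$ and $t$. The oracle posterior satisfies (6) by Markov's inequality, since each likelihood ratio in (1) has mean at most one.

In regime (F), we call $\rho$ *calibrated* if (6) holds for all such $(z,Q)$. In regimes (G) and (S), we require it for all *step populations*. These are the populations whose invariant kernel depends on $x^z$ only through its cell at some finite resolution. Their feature laws are arbitrary.

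**Theorem 4** (Optimality of the rates)**.** *The posterior $\Pi$ is calibrated in all three regimes. Conversely, let $\rho$ be any calibrated rule, and in regimes (G) and (S) suppose Assumption 2 holds. Then*

$$\mathbb P\big(\rho(z\mid\mathcal D)\le e^{-Nt}\big)\to0$$

*for every $t>\mu(z)$ in regimes (F) and (G), and for every $t>\mu_n(z)$ in regime (S).*

This optimality holds separately at each population and for each selector.

## 4 EXAMPLES

### 4.1 GAUSSIAN ENVIRONMENTS

Let $p=1$ and $\alpha_e\sim\mathcal N(0,\tau^2)$. Within environment $e$, let $x\sim\mathcal N(\alpha_e,1)$ and $y\mid x\sim\mathcal N(x,1)$. Then $z^*=1$, Assumptions 1 and 2 hold, and

$$\mu(0)=\frac12\log\Big(1+\frac{\tau^2}2\Big),\qquad \nu_n(0)=\frac1{2n}\sum_{j=0}^{n-1}\log\frac{2+\tau^2}{2+\tau^2/(1+j\tau^2)}.$$

Taking $Q$ in (5) to be the single environment $P^{(1)}$ gives

$$\mu_n(0)\le\frac12\log(1+\tau^2)-\frac1{2n}\log(1+n\tau^2)\le\frac{(n-1)\tau^4}4.$$

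For fixed $n\ge2$ and small $\tau$, the optimal exponent is thus of order $\tau^4$. The oracle exponent is of order $\tau^2$, and by Theorem 4 no calibrated rule reaches it.

Now fix $n\ge3$ and plug linear Gaussian fits into (1). As $E\to\infty$, the negative log likelihood ratio per observation converges to

$$-\tfrac12\mathbb E\log(\chi^2_{n-2}/n)\ \text{ at }z=1,\qquad \mu(0)-\tfrac12\mathbb E\log(\chi^2_{n-1}/n)\ \text{ at }z=0.$$

For small $\tau$ the second value is smaller. The plug-in posterior then selects the wrong set even though its model class is correct, while $\Pi$ is consistent.

### 4.2 HARD INTERVENTIONS

Let $\alpha_e,\gamma_e$ be independent standard normals. Within environment $e$, set

$$x^{(1)}=\alpha_e,\qquad y\sim\mathcal N(f(x^{(1)}),1),\qquad x^{(2)}=y+\gamma_e,$$

where $f$ is bounded, measurable and not almost everywhere constant. Each $P_e$ lives on a line, and its divergence from every distribution in the model is infinite.

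The unique invariant selector is $(1,0)$. It is regular because $I(y;x^{(1)})\le\frac12\log(1+\operatorname{Var}f(\alpha_e))$. By Theorem 3 and Proposition 1, the posterior finds it exponentially fast from two observations per environment.

## 5 DISCUSSION

The oracle rate of Bayesian invariance modeling can be reached without knowing or correctly specifying any conditional distribution. With small environments, learning the population of environments removes the estimation bias, and $\mu_n$ replaces $\mu$ as the best exponent.

The results have limitations. They are asymptotic, with $p$ fixed. The tail condition (2) is very conservative, and we give no efficient algorithm for (3). For random environments we require $z^*$ to be regular, which the oracle posterior does not need. Without Assumption 2, we bound the fixed-$n$ exponent but do not identify it. Finally, we do not describe how the posterior divides its mass among several invariant selectors.

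## A RELATED WORKS

The closest work is Wu et al. (2025a,b), from which we take the latent selector, the three-factor likelihood and the quantity $\mu(z)$. Zhang et al. (2026) prove Bayesian selection consistency in Gaussian linear models, with each environment holding a fixed fraction of the data. Madaleno et al. (2026) test invariance with a hierarchical model. Heinze-Deml et al. (2018) develop nonlinear invariance tests, and Patel (2026) proves recovery under an assumed rate for conditional mean embeddings. Goddard et al. (2022) give error lower bounds for linear models. Several of these works give finite-sample bounds in their settings, which we do not.

Priors that mix histograms over resolutions are classical (Barron et al., 1999; Ryabko, 2009), and Suzuki (2012) uses them to learn graphical structure. Walker et al. (2004) relate the exponents of Bayes factors to Kullback–Leibler distances. These analyses require a true density that the prior approximates in divergence. Kunihama and Dunson (2016) and Marx et al. (2021) estimate conditional mutual information itself. Our results concern posterior model probabilities, and Lemma 2 allows them to hold at infinite divergence.

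The bias at fixed $n$ is the incidental parameter problem of Neyman and Scott (1948). Learning a mixing distribution is the remedy of Kiefer and Wolfowitz (1956). Guo et al. (2023) and Karlsson and Krijthe (2023) use conditional independence between two observations of one environment to reveal causal structure. Proposition 1(3) applies that idea without assuming independent mechanisms.

Condition (6) is an asymptotic form of the validity of e-posteriors (Grünwald, 2023). The converse in Theorem 4 is a change of measure in the style of Bahadur (1971). The use of types on refining partitions follows Tusnády (1977).

Conditional independence cannot be tested consistently without assumptions (Shah and Peters, 2020; Boeken et al., 2026; Sutherland, 2026). This does not conflict with our theorems. They determine posterior probabilities up to factors $e^{o(N)}$, and do not yield a test of whether $\mu(z)=0$.

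## B ADDITIONAL DETAILS FOR SECTION 2

The results of this appendix hold for every dataset. We write $[\cdot]_k$ for the cell at resolution $k$, and abbreviate $K=K_k\ge4$ and $M=M_k$. Let $c_e$ be the sequence of $n$ cells observed in environment $e$.

Let $\mathcal Q_k(z)$ be the set of populations on the $K$ cells in which $z$ is invariant. Each is described by a pair $(g,G)$, with $Q^{(n)}=\int q_{g,\theta}^{\otimes n}\,G(d\theta)$. Define

$$L_k(z)=\sup_{Q\in\mathcal Q_k(z)}\frac1N\sum_{e=1}^E\log Q^{(n)}(c_e).$$

Put $T_k=K_k$ in regime (F) and $T_k=M_k$ otherwise. Let $k_N$ be the largest $k$ with $T_k\le N^{1/3}$. Then $k_N\to\infty$ and $k_N=O(\log N)$.

### B.1 ROUNDING

Let $v$ be a probability vector of length at most $J$. The integers $\lfloor(K-1)Jv_j\rfloor+1$ sum to at most $KJ$. Increase one of them so that they sum to $KJ$, and divide by $KJ$. This gives a probability vector

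$$v'\ge(1-1/K)\,v\ge e^{-4/(3K)}\,v\tag{7}$$

whose entries are positive multiples of $1/(KJ)$.

We round tables row by row, with $J=K$. The table $g$ has at most $K$ entries and $\theta$ has at most $2K$. Hence each has at most $K^{4K}=M$ possible rounded values.

### B.2 MARGINAL LIKELIHOODS

**Lemma 1.** *With $r=\min(E,M)$,*

$$0\le L_k(z)-\frac1N\log m_k(z)\le\frac3K+\frac{r\log(ME)+(2r+1)K\log(N+1)}N.$$

*The last fraction is $o(1)$, uniformly over $k\le k_N$.*

**Proof** The first inequality holds because $m_k(z)$ is an average of likelihoods over $\mathcal Q_k(z)$.

For the second, fix $Q=(g,G)$. Rounding $\theta$ maps $G$ to weights $\omega_j$ on at most $M$ tables $\theta_j$. By (7),

$$\prod_eQ^{(n)}(c_e)\le e^{3N/K}\sum_{s}\prod_e\omega_{s_e}\,q_{g,\theta_{s_e}}^{\otimes n}(c_e),\tag{8}$$

where $s$ runs over all labelings of the environments by these tables.

A labeling partitions the environments into at most $r$ groups, of sizes $E_j$. Under the Dirichlet process, the ties among the $\theta_e$ form this partition with probability $\prod_j(E_j-1)!/E!$, and the groups receive independent uniform tables (Antoniak, 1974). Since a multinomial probability is at most one,

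$$\frac{\prod_j(E_j-1)!}{E!}\ge E^{-r}\prod_e\omega_{s_e}.$$

Given the partition, the likelihood factorizes over the rows of the tables. Consider a uniform row $v$ with $d$ entries and counts $t_1,\dots,t_d$ summing to $t\le N$. Then

$$\mathbb E\prod_jv_j^{t_j}=\binom{t+d-1}{d-1}^{-1}\frac{\prod_jt_j!}{t!}\ge(N+1)^{-d}\sup_v\prod_jv_j^{t_j}.$$

The rows have at most $(2r+1)K$ entries in total. Each summand in (8) is therefore at most $E^r(N+1)^{(2r+1)K}$ times the contribution of its partition to $m_k(z)$. Each partition comes from at most $M^r$ labelings, which proves the inequality.

For $k\le k_N$, the numerator of the last fraction is $O(N^{2/3}\log N)$. In regime (F) this follows from $r\le E$ and $\log M=4K\log K$. In the other regimes it follows from $r,K\le M\le N^{1/3}$. ∎

**Lemma 2.** *Fix a resolution $l$ and selectors $z,z'$. Uniformly over datasets,*

$$\frac1N\log\frac{m(z)}{m(z')}\le\max_{l\le k\le k_N}\{L_k(z)-L_k(z')\}+\frac3{K_l}+o(1).$$

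**Proof** Let $A_k(z)=K_k^Ne^{NL_k(z)}$. Splitting cells uniformly preserves both invariance and the density of the data, so $A_k(z)$ is nondecreasing in $k$. The uniform distribution shows that $A_k(z)\ge1$.

The terms of (3) with $k<l$ thus sum to at most $A_l(z)$. For $k>k_N$ we have $T_k^4\ge NK_k$. For large $N$, those terms sum to at most $\sum_k(K_ke^{-K_k})^N\le1\le A_l(z)$. Hence

$$m(z)\le\frac3{\pi_l}\sum_{k=l}^{k_N}\pi_kA_k(z).$$

By Lemma 1,

$$m(z')\ge e^{-3N/K_l-o(N)}\sum_{k=l}^{k_N}\pi_kA_k(z').$$

The ratio of the two sums is at most the largest ratio of corresponding terms. ∎

## C PROOFS

We write $u=x^z$ and omit $z$ where it is fixed. We use the chain rule, convexity and data processing for divergence and information on standard Borel spaces. We also use three standard facts (Gray, 2011).

- **(I1)** $I(A;B\mid C)=\min_g\mathbb E\,\mathrm{KL}(P_{A\mid B,C}\,\|\,g(\cdot\mid C))$, where $g$ ranges over kernels.
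- **(I2)** Divergence restricted to increasing $\sigma$-fields increases to the divergence on the $\sigma$-field they generate. In particular, $I(A_j;B_j\mid C)\uparrow I(A;B\mid C)$ when $\sigma(A_j)\uparrow\sigma(A)$ and $\sigma(B_j)\uparrow\sigma(B)$.
- **(I3)** For finite-valued $A$ and $B$, $I(A;B\mid[u]_k)\to I(A;B\mid u)$. This follows from bounded martingale convergence.

### C.1 PROOF OF PROPOSITION 1

**Proof** Let $\iota_j=I(y;w_{1:j}\mid u)$.

*Part 1.* Suppose $z$ is invariant in $Q$, with kernel $g$. Under $Q^{(n)}$, the law of $y_i$ given $(w_{1:i-1},u_i)$ is $g(\cdot\mid u_i)$. Apply the chain rule in the order $u_1,y_1,x_1^{-z},u_2,\dots$ and keep only the terms for the $y_i$. By (I1),

$$\mathrm{KL}(P^{(n)}\|Q^{(n)})\ge\sum_{j<n}\iota_j.$$

So $\mu_n\ge\nu_n$.

Next take

$$Q_e=P_e(du)\,g(dy\mid u)\,P_e(dx^{-z}\mid u,y),\tag{9}$$

with $g$ the pooled conditional. Convexity gives $\mathrm{KL}(P^{(n)}\|Q^{(n)})\le n\,\mathbb E_e\mathrm{KL}(P_e\|Q_e)=n\mu$. So $\mu_n\le\mu$.

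Since $w$ is independent of $w_{1:j}$ given $e$,

$$\mu=\iota_j+I(y;e\mid u,w_{1:j})\le\iota_j+I(w;e\mid w_{1:j}).$$

Averaging over $j<n$ gives the last inequality.

*Part 2.* The limiting cell frequencies of $w_{1:\infty}$ determine $P_e$ almost surely. By (I2), $\iota_j\uparrow I(y;w_{1:\infty}\mid u)=\mu$. The averages $\nu_n$ increase to the same limit.

*Part 3.* If $z$ is invariant, then $\nu_n\le\mu=0$. Conversely, $\nu_n=0$ with $n\ge2$ gives $\iota_1=0$, so $y$ is independent of $w_1$ given $u$. For a dyadic cell $A$ and a dyadic interval $B$, put

$$f(w)=1_A(u)\{1_B(y)-g(B\mid u)\},$$

with $g$ the pooled conditional. Then $\mathbb E[f(w)\mid u,w_1]=0$, and so

$$0=\mathbb E[f(w)f(w_1)]=\mathbb E_e\Big(\int f\,dP_e\Big)^2.$$

There are countably many pairs $(A,B)$, and they determine measures. Hence $P_e(du,dy)=P_e(du)\,g(dy\mid u)$ for almost every $e$. ∎

### C.2 PRELIMINARY LEMMAS

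The first lemma is a known type of continuity bound (see Winter, 2016). Let $h$ be the binary entropy, and put $\phi_d(\delta)=2\delta\log d+2h(\min\{\delta,1/2\})$.

**Lemma 3.** *Suppose two discrete laws of $(A,B,C)$ are within total variation $\delta$, and $A$ takes at most $d$ values. Then their values of $I(A;B\mid C)$ differ by at most $\phi_d(\delta)$.*

**Proof** Since $\phi_d$ is nondecreasing, we may take the distance to equal $\delta$. Both laws are mixtures that give weight $1-\delta$ to a common law $S$. Conditioning on the mixture component lowers a conditional entropy by at most $h(\delta)$. So under either law,

$$0\le H(A\mid C)-(1-\delta)H_S(A\mid C)\le\delta\log d+h(\delta).$$

The same holds with $(B,C)$ in place of $C$. Subtracting gives the claim. ∎

Let $P_{[k]}$ be the population $P$ reduced to cells at resolution $k$. Define

$$\mu^k=I([y]_k;e\mid[u]_k),\qquad\mu_n^k=\frac1n\inf_{Q\in\mathcal Q_k(z)}\mathrm{KL}(P_{[k]}^{(n)}\|Q^{(n)}).$$

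Reducing to cells can create or destroy invariance, so these quantities need not be monotone in $k$.

**Lemma 4.**

1. *$\mu_n^k\le\mu^k$. If $z$ is regular, then $\mu^k\to\mu$.*
2. *$\liminf_k\mu_n^k\ge\nu_n$ for each $n$, and $\liminf_{n,k\to\infty}\mu_n^k\ge\mu$.*
3. *Under Assumption 2, $\mu_n^k\to\mu_n$ for each $n$, and the infimum in (5) is unchanged when restricted to step populations.*

**Proof** *Part 1.* The inequality is Proposition 1 applied to $P_{[k]}$. For the limit, write

$$\mu^k=I([y]_k;e,[u]_k)-I([y]_k;[u]_k)=I(e;[u]_k,[y]_k)-I(e;[u]_k).$$

All four terms converge by (I2). Regularity says that at least one of the subtracted terms has a finite limit.

*Part 2.* Let $\iota_j^k=I([y]_k;[w_{1:j}]_k\mid[u]_k)$. For $k\ge l$, we have $\iota_j^k\ge I([y]_l;[w_{1:j}]_l\mid[u]_k)$. Let $k\to\infty$ using (I3), and then $l\to\infty$ using (I2). This gives $\liminf_k\iota_j^k\ge\iota_j$.

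Now apply Proposition 1 to $P_{[k]}$ and use that $\iota_j^k$ increases with $j$:

$$\mu_n^k\ge\frac1n\sum_{i<n}\iota_i^k\ge\Big(1-\frac jn\Big)\iota_j^k\qquad(j<n).$$

Both claims follow, since $\iota_j\uparrow\mu$.

*Part 3.* By convexity, $\mathrm{KL}(P^{(n)}\|\lambda^{\otimes n})$ is finite. Let $\eta_l$ be the amount by which it drops when both laws are reduced to cells at resolution $l$. Then $\eta_l\downarrow0$ by (I2).

To *refine* a coordinate, we draw it within its interval from the corresponding factor of $\lambda$, independently of everything else. On a null interval we draw it uniformly. Refining preserves invariance. If every coordinate is already recorded at resolution at least $l$, refining increases the divergence from $P^{(n)}$ by at most $\eta_l$. Indeed, by the chain rule, the increase equals the increase of $\mathrm{KL}(P^{(n)}\|\lambda^{\otimes n})$ between the two $\sigma$-fields.

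Refining all coordinates of $Q\in\mathcal Q_k(z)$ gives a step population $\tilde Q$ with

$$n\mu_n\le\mathrm{KL}(P^{(n)}\|\tilde Q^{(n)})\le\mathrm{KL}(P_{[k]}^{(n)}\|Q^{(n)})+\eta_k.\tag{10}$$

Hence $\liminf_k\mu_n^k\ge\mu_n$.

For the reverse inequality, let $z$ be invariant in $Q$, with $D=\mathrm{KL}(P^{(n)}\|Q^{(n)})<\infty$. Fix $l$ and $\epsilon\in(0,1)$, and put $v=[y]_l$. We modify $Q$ in three steps. At each step we measure divergence from the corresponding marginal of $P^{(n)}$.

First, keep only $(x,v)$, and in each observation replace $v$ by an independent uniform value with probability $\epsilon$. The new population has an invariant kernel $g(v\mid u)\ge\epsilon2^{-l}$. Its divergence is at most $D-n\log(1-\epsilon)$.

Second, let $g_k$ be the pooled conditional of $v$ given $[u]_k$ in this population, and reweight every environment by $g_k/g$. The invariant kernel becomes $g_k$. The weight does not depend on the environment, so the block law is multiplied by $\prod_i(g_k/g)(v_i\mid u_i)$. The divergence changes by $n\,\mathbb E_P\log(g/g_k)$. By martingale convergence, $g_k\to g$ almost surely under $Q^{(1)}$, and hence under $P^{(1)}\ll Q^{(1)}$. Both kernels lie in $[\epsilon2^{-l},1]$, so the change tends to zero.

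Third, for $k\ge l$, reduce $x$ to $[x]_k$ and refine $v$ to resolution $k$. The result belongs to $\mathcal Q_k(z)$, and the divergence increases by at most $\eta_l$.

Therefore $\limsup_kn\mu_n^k\le D-n\log(1-\epsilon)+\eta_l$. Let $\epsilon\to0$ and $l\to\infty$, and take the infimum over $Q$. This proves $\mu_n^k\to\mu_n$. The claim about step populations now follows from (10). ∎

We next pass from the population to the data. For random variables $\Delta_k$, which also depend on $N$, write $\Delta\succeq c$ if, for every $c'<c$ and all sufficiently large $l$,

$$\mathbb P\Big(\min_{l\le k\le k_N}\Delta_k<c'\Big)\to0.$$

Define $\Delta\preceq c$ symmetrically.

**Lemma 5.** *There are quantities $H_k$, not depending on $z$, such that $\Delta_k(z)=-L_k(z)-H_k$ has the following properties.*

1. *In regimes (F) and (G), $\Delta(z)\succeq\mu(z)$. In regime (S), $\Delta(z)\succeq\nu_n(z)$.*
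2. *In every regime, $\Delta(z)\preceq\mu(z)$ if $z$ is regular.*
3. *In regime (S) under Assumption 2, $\Delta(z)\succeq\mu_n(z)$ and $\Delta(z)\preceq\mu_n(z)$.*

**Proof** We treat separately the terms of the sequence with $E>n$ and those with $n\ge E$.

**Case 1: $E>n$.** This case includes regime (S). Round $g$ and $\theta$, and then round the mixture weights with $J=M$. This gives a set $\mathcal N_k\subset\mathcal Q_k(z)$ of size at most $M(KM)^M\le M^{3M}$. By (7), every $Q\in\mathcal Q_k(z)$ has some $Q'\in\mathcal N_k$ with

$$Q'^{(n)}\ge(1-1/K)^{3n+1}Q^{(n)}\ge e^{-6n/K}Q^{(n)}.\tag{11}$$

For $Q'\in\mathcal N_k$, the variables $n^{-1}\log Q'^{(n)}(c_e)$ are i.i.d. in $[-6\log K,0]$. We have $E\ge\sqrt N$, and $K\le M\le N^{1/3}$ for $k\le k_N$. By Hoeffding's inequality, the probability that any of their averages, over all $k\le k_N$ and $Q'\in\mathcal N_k$, is more than $\epsilon$ from its mean is at most

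$$2k_N\exp\Big\{N^{1/3}\log N-\frac{\epsilon^2\sqrt N}{2\log^2N}\Big\}\to0.$$

Let $H_k$ be the entropy of $P_{[k]}^{(n)}$ divided by $n$. The supremum of the means over $\mathcal Q_k(z)$ is $-H_k-\mu_n^k$. By (11), restricting either the empirical or the population supremum to $\mathcal N_k$ lowers it by at most $6/K$. So, uniformly over $k\le k_N$,

$$|\Delta_k-\mu_n^k|\le6/K_k+o_P(1).$$

Lemma 4 now gives all three claims.

**Case 2: $n\ge E$.** This case includes regime (F). Let $j$ be a uniform index of the observed environments $e_1,\dots,e_E$. Let $R$ be the law of $(j,w)$ with $w\sim P_{e_j}$, and let $\hat R$ be the empirical law of $(j,w)$. Put

$$H_k=H_{\hat R}([w]_k\mid j),\quad\hat\mu^k=I_{\hat R}([y]_k;j\mid[u]_k),\quad\tilde\mu^k=I_R([y]_k;j\mid[u]_k).$$

The average log likelihood, maximized over $g,\theta_1,\dots,\theta_E$, equals $-H_k-\hat\mu^k$. A mixture over $\theta$ cannot exceed this value. The uniform mixture of the $E$ maximizers loses at most a factor $E$ per environment. Thus

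$$0\le\Delta_k-\hat\mu^k\le\frac{\log E}n\to0.\tag{12}$$

Let $\delta_N$ be the total variation distance between $\hat R$ and $R$ at resolution $k_N$. It bounds the distance at every coarser resolution. Since $N\le n^2$, Cauchy–Schwarz gives

$$\mathbb E\delta_N\le\tfrac12\sqrt{K_{k_N}/n}\le n^{-1/6}.$$

Lemma 3 with $A=[y]_k$ gives $\max_{k\le k_N}|\hat\mu^k-\tilde\mu^k|=o_P(1)$. In regime (F), $\tilde\mu^k=\mu^k\to\mu$, which proves the claims. It remains to bound $\tilde\mu^k$ in regime (G), where the number of cells may far exceed $E$.

*Lower bound.* Let $c<\mu$. By (I2) and (I3), there are a resolution $s$ and a finite-valued function $\psi$ such that $I([y]_s;\psi(e)\mid[u]_k)>c$ for all large $k$. For $k\ge s$,

$$\tilde\mu^k\ge I_R([y]_s;\psi(e_j)\mid[u]_k).$$

Under $R$, the density of $([y]_s,\psi(e_j),u)$ is an average of $E$ i.i.d. random densities with respect to a common measure. By the strong law, Fubini's theorem and Scheffé's lemma, it converges to the population density in total variation. Lemma 3 with $A=[y]_s$ transfers the population bound to $R$, uniformly in $k$. Hence $\Delta\succeq\mu$.

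*Upper bound.* We may assume $\mu<\infty$. Superscripts below denote marginals, and $\bar P=P^{(1)}$. If $I(y;u)<\infty$, then for all $k\ge l$, data processing and (I1) give

$$\tilde\mu^k\le\frac1E\sum_j\mathrm{KL}\big(P_{e_j}^{u,y}\,\|\,P_{e_j}^u\otimes\bar P^y\big)-I_R([y]_l;[u]_l).$$

The right side converges in probability to $I(y;e,u)-I([y]_l;[u]_l)$.

If instead $I(e;u)<\infty$, apply (I1) with the kernel $\bar P([y]_k\mid[u]_k)$. The chain rule and data processing give, for all $k\ge l$,

$$\tilde\mu^k\le\frac1E\sum_j\Big\{\mathrm{KL}\big(P_{e_j}^{u,y}\|\bar P^{u,y}\big)-\mathrm{KL}\big(P_{e_j}^{[u]_l}\|\bar P^{[u]_l}\big)\Big\}.$$

The right side converges in probability to $I(e;u,y)-I(e;[u]_l)$.

In either case the limit tends to $\mu$ as $l\to\infty$. Hence $\Delta\preceq\mu$. ∎

### C.3 PROOFS OF THEOREMS 1–3 ON CONSISTENCY AND CONTRACTION

**Proof of Theorems 2 and 3** We have $L_k(z)-L_k(z')=\Delta_k(z')-\Delta_k(z)$. Suppose $\Delta(z)\succeq c$ and $\Delta(z')\preceq c'<\infty$. Taking $l$ large in Lemma 2 gives

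$$\mathbb P\big(m(z)/m(z')>e^{-Nt}\big)\to0\quad\text{for every }t<c-c'.\tag{13}$$

Assumption 1 and Lemma 5 give $\Delta(z^*)\preceq0$. Also,

$$\Pi(z\mid\mathcal D)\le\frac{m(z)}{p(z^*)\,m(z^*)}.$$

So (13) and Lemma 5 give all the stated upper bounds on $\Pi(z\mid\mathcal D)$.

For the lower bounds, note that every selector satisfies $\Delta\succeq0$. If $\Delta(z)\preceq c'<\infty$, then (13) shows that, for each $\epsilon>0$,

$$\frac1{\Pi(z\mid\mathcal D)}=\sum_{z'}\frac{p(z')\,m(z')}{p(z)\,m(z)}\le e^{N(c'+\epsilon)}$$

with probability tending to one. Lemma 5 now gives both exact limits. When $\mu(z)=\infty$, the upper bound alone gives (4).

It remains to prove Theorem 2(3). In regime (F), Lemma 3 with $A=j$ gives $|\hat\mu^k-\mu^k|\le\phi_E(\delta_N)$ for all $z$ and all $k\le k_N$. Choose $s>0$ with $\phi_E(2s)\le\epsilon/8$. For large $l$ and then large $n$, on the event $\delta_N\le2s$, (12) gives

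$$|\Delta_k(z)-\mu(z)|\le\epsilon/4\quad\text{for all }z\text{ and all }l\le k\le k_N.$$

By Lemma 2, the two sides of (4) then differ by at most $\epsilon$.

Changing one observation changes $\delta_N$ by at most $1/N$. Once $n^{-1/6}\le s$, McDiarmid's inequality gives $\mathbb P(\delta_N>2s)\le e^{-2Ns^2}$. The Borel–Cantelli lemma gives almost sure convergence. ∎

**Proof of Theorem 1** By Proposition 1, every noninvariant selector has $\mu(z)>0$, and $\nu_n(z)>0$ for $n\ge2$. Summing the bounds of Theorems 2 and 3 over these finitely many selectors proves consistency.

For $n=1$, take $x,y,e\in\{-1,1\}$ with $e$ uniform, and consider

$$P_e(x,y)=\tfrac14\big(1+\tfrac{ex}2\big)\big(1+\tfrac{xy}2\big),\qquad P'_e(x,y)=\tfrac14\big\{1+\big(\tfrac12+\tfrac e4\big)xy\big\}.$$

The unique invariant selector is $1$ for $P$ and $0$ for $P'$. Both have pooled law $\frac14(1+xy/2)$. With $n=1$ they generate identically distributed data, so no procedure is consistent for both. ∎

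### C.4 PROOF OF THEOREM 4 ON OPTIMALITY

**Proof** *Calibration in regimes (G) and (S).* Let $Q$ be a step population for $z$, and let $l$ be at least its resolution. For $k\ge l$ we have $Q_{[k]}\in\mathcal Q_k(z)$. So $e^{NL_k(z)}$ is at least the $Q$-probability of the observed cells.

The quantity $m_k(z')$ sums to one over cell sequences. Lemma 1 therefore gives, uniformly over $l\le k\le k_N$,

$$\mathbb E_Q\,e^{N\{L_k(z')-L_k(z)\}}\le e^{3N/K_l+o(N)}.$$

Apply Lemma 2 and sum over $k$ and $z'$. This gives $\mathbb E_Q[1/\Pi(z\mid\mathcal D)]\le e^{6N/K_l+o(N)}$. Since $l$ can be arbitrarily large, Markov's inequality proves (6).

*Calibration in regime (F).* Let $z$ be invariant in $Q$, and fix $t,\epsilon>0$. Let $S_k$ be the law of $(j,[u]_k,[y]_k)$ under $Q$. Form $S_k'$ by replacing its conditional for $[y]_k$ with the pooled conditional given $[u]_k$. By Lemma 4, $\mathrm{KL}(S_k\|S_k')\to0$.

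We claim that, for all large $k$, every law $V$ with $\mathrm{KL}(V\|S_k)\le t$ satisfies

$$I_V([y]_k;j\mid[u]_k)\le\mathrm{KL}(V\|S_k)+2\epsilon.\tag{14}$$

Let $B_k=\{S_k>e^\epsilon S_k'\}$. By Pinsker's inequality,

$$(1-e^{-\epsilon})\,S_k(B_k)\le\mathrm{TV}(S_k,S_k')\to0.$$

Put $\delta=V(B_k)$. Data processing gives $\delta\log(1/S_k(B_k))\le t+\log2$, so $\delta\to0$ uniformly in $V$. For $V'=V(\cdot\mid B_k^c)$, (I1) and the definition of $B_k$ give

$$I_{V'}([y]_k;j\mid[u]_k)\le\mathrm{KL}(V'\|S_k')\le\mathrm{KL}(V'\|S_k)+\epsilon\le\frac{\mathrm{KL}(V\|S_k)+h(\delta)}{1-\delta}+\epsilon.$$

The last step splits $\mathrm{KL}(V\|S_k)$ over $B_k$ and its complement. By Lemma 3, passing from $V'$ to $V$ changes the information by at most $\phi_E(\delta)$. This proves (14).

Now take $l$ large and then $n$ large. By Lemma 2 and (12), the event $\Pi(z\mid\mathcal D)\le e^{-Nt}$ forces $\hat\mu^k(z)\ge t-\epsilon$ for some $l\le k\le k_N$. By (14), the empirical law $V$ at that resolution has $\mathrm{KL}(V\|S_k)\ge t-3\epsilon$.

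Apply the method of types in each environment (Cover and Thomas, 2006, Section 11.1). Each value $V$ has probability at most $e^{-N\mathrm{KL}(V\|S_k)}$, and there are at most $(n+1)^{EK_k}=e^{o(N)}$ values. The event thus has probability at most $e^{-N(t-3\epsilon)+o(N)}$. Since $\epsilon$ is arbitrary, (6) follows.

*The converse.* Fix $t$ as in the theorem. Suppose we find a population $Q$ at which (6) is required, and a log likelihood ratio $\Lambda$ of $P$ to $Q$, such that $\Lambda/N\xrightarrow{P}d<t$ under $P$. Then for $d<s<t$,

$$\mathbb P\big(\rho(z\mid\mathcal D)\le e^{-Nt}\big)\le\mathbb P(\Lambda>Ns)+e^{Ns}\,\mathbb P_Q\big(\rho(z\mid\mathcal D)\le e^{-Nt}\big)\to0.$$

It remains to choose $Q$.

In regime (F), use (9) with the pooled conditional. The law of large numbers gives $d=\mu(z)$.

In regime (G), use (9) with $g=P^{(1)}(dy\mid[u]_l)$, which gives a step population. Include the sampled environments in the sample space, so that $\Lambda=\sum_{e,i}\log(dP_e/dQ_e)(w_{ei})$. The summands are integrable with mean

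$$d=I(y;e,u)-I(y;[u]_l).$$

Under Assumption 2 this tends to $\mu(z)$ as $l\to\infty$, so we may fix $l$ with $d<t$. The ratio $\Lambda/N$ is an average over $i$ of identically distributed means of $E$ i.i.d. terms. By the triangle inequality it converges to $d$ in $L^1$, whatever the growth of $n$.

In regime (S), Lemma 4(3) supplies a step population with $d=\mathrm{KL}(P^{(n)}\|Q^{(n)})/n<t$. The law of large numbers over the $E$ independent blocks completes the proof. ∎
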